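# Simultaneous Model Selection for Spectral Graph Clustering: Consistency under the Stochastic Block Model and a Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of the embedding dimension and the number of clusters in spectral clustering of a graph. Yang, Priebe, Park and Marchette choose both at once, by applying BIC to Gaussian mixtures fitted to an embedding with surplus dimensions. Their consistency theorem assumes that the embedded vertices are an independent sample from such a mixture, and that every competing model is separated from the truth. This paper removes both assumptions and analyzes the procedure on the graph itself. We first show that, in a stochastic block model with edge density $\rho_n=n^{-o(1)}$, every within-block moment of the standardized embedding agrees with the mixture model up to $O_P((n\rho_n)^{-1/2})$. We then determine the order of the penalty needed for consistency, which is $1/\rho_n$ per parameter. In particular, BIC recovers the dimension, the number of blocks and all vertex labels when $\rho_n\log n\to\infty$, and it overestimates the number of blocks when $\rho_n\log n\to0$.

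*Keywords:* Adjacency spectral embedding, stochastic block model, Bayesian information criterion, edge eigenvectors.

## 1 Introduction

Spectral clustering maps the vertices of a graph to points in Euclidean space, using leading eigenvectors of the adjacency matrix, and then clusters the points. Under a stochastic block model each embedded vertex is asymptotically normal (Athreya et al., 2016), so the second step is often done with a Gaussian mixture model (GMM). Two integers must be supplied: the *embedding dimension* $d$ and the *number of clusters* $K$.

Yang et al. (2019) proposed *simultaneous model selection* (SMS) for this purpose. The graph is embedded in a generous dimension $D$. The first $d$ coordinates are modeled as informative and the others as redundant, and $(d,K)$ is chosen by the Bayesian information criterion (BIC). Sanna Passino and Heard (2020) independently developed a Bayesian version. Theorem 1 of Yang et al. states that SMS is consistent if (a) the rows of the embedding are i.i.d. from the mixture, (b) no other pair $(d,K)$ represents the true density, and (c) the parameter spaces are compact.

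These hypotheses leave two questions open. First, the rows of the embedding of a graph are neither independent nor Gaussian. Second, the models are nested, since one can enlarge $d$ or duplicate a component without changing the density. Conditions (b) and (c) together remove a neighborhood of the truth from every larger model, so the theorem does not address overfitting. Overfitted mixtures have been studied for independent data (Keribin, 2000; Kasahara and Shimotsu, 2019), but that theory does not apply to eigenvectors. Other estimators of $K$ are known to be consistent (Fishkind et al., 2013; Wang and Bickel, 2017). To our knowledge, it has not been shown whether SMS is consistent on a random graph.

The difficulty is one of precision. A discrepancy of size $u$ in a within-block moment can raise the log-likelihood of a larger model by order $nu^2$. BIC therefore requires control at the scale $\sqrt{\log n/n}$, including in the redundant coordinates, which come from eigenvectors at the edge of the noise spectrum. Taing and Levin (2026) study the effect of such coordinates on estimation error. For generalized Wigner matrices, edge eigenvectors have asymptotically Gaussian entries (Knowles and Yin, 2013), with recent quantitative results by Benigni and Lopatto (2026). Bao et al. (2026) obtain their empirical quantiles at a small polynomial rate. For general variance profiles, quadratic forms of eigenvectors are controlled up to a factor $n^\delta$ by Erdős and Riabov (2024) in the bulk and by Erdős et al. (2026) throughout the spectrum. We need moments of every order, jointly with the informative coordinates, and we cannot afford the factor $n^\delta$.

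In this paper we prove such a bound and deduce the consistency of SMS on the graph, with no distributional conjecture and no identifiability assumption. We also show that BIC stops being consistent at edge density of order $1/\log n$.

Section 2 defines the graph model and the embedding. Section 3 gives the distributional result, and Section 4 gives the main theorem. Section 5 discusses its scope. The proofs are in the Appendix.

## 2 Background

### 2.1 Stochastic block model

**Definition 1 (Stochastic block model).** Let $B\in(0,1)^{K_0\times K_0}$ be symmetric and positive semidefinite, with rank $d_0$ and distinct rows. Let $\pi$ be a probability vector with positive entries, and let $\rho=\rho_n\in(0,1]$. Draw labels $\tau_1,\dots,\tau_n$ independently from $\pi$. Given the labels, the symmetric adjacency matrix $A$ has independent entries $A_{ij}\sim\mathrm{Bernoulli}(\rho B_{\tau_i\tau_j})$ for $i<j$. The diagonal is either drawn in the same way or set to zero.

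Throughout, $B$ and $\pi$ are fixed and $\rho_n=n^{-o(1)}$. The setting of Yang et al. is $\rho_n=1$. We write
$$\mathcal C_k=\{i:\tau_i=k\},\qquad n_k=|\mathcal C_k|,\qquad \hat\pi_k=n_k/n,\qquad \varepsilon=(n\rho)^{-1/2}.$$

### 2.2 Extended adjacency spectral embedding

**Definition 2 (Extended ASE).** Fix $D\ge d_0$. The $b$th column of $\hat Z\in\mathbb R^{n\times D}$ is $\lambda_b(A)^{1/2}u_b$, where $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ are the eigenvalues of $A$ and $u_1,u_2,\dots$ are corresponding orthonormal eigenvectors.

The $D$ largest eigenvalues are positive with probability tending to one (Lemma 3). The first $d_0$ columns form the *informative* part $\hat X$, and the others form the *redundant* part.

## 3 Models for Extended Adjacency Spectral Embedding

### 3.1 The mixture model

**Model 1 (Yang et al., 2019).** For a pair $(d,K)$, the densities on $\mathbb R^D$ are $f(\cdot;\theta)=\sum_{k=1}^K\omega_k\,\varphi(\cdot;\mu^{(k)},\Sigma^{(k)})$, with
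$$\mu^{(k)}=\begin{bmatrix}\tilde\mu^{(k)}\\0\end{bmatrix},\qquad \Sigma^{(k)}=\begin{bmatrix}\tilde\Sigma^{(k)}&0\\0&\sigma_k^2I_{D-d}\end{bmatrix}.\tag{1}$$
Here $\tilde\mu^{(k)}\in\mathbb R^d$ and $\varphi(\cdot;\mu,\Sigma)$ is the normal density.

We write $\varphi$ for the standard normal density and $\Phi h=\int h\varphi$.

### 3.2 Distributional results for extended ASE

**Theorem 1 (Within-block moments).** There are a constant $c_1=c_1(B,\pi)>0$ and random parameters $(\mu_*^{(k)},\Sigma_*^{(k)})_{k\le K_0}$ of the form (1) with $d=d_0$, whose informative parts are the within-block sample means and covariances of $\hat X$, with the following properties.

a) For every polynomial $p$ on $\mathbb R^D$ and every $k$,
$$\frac1{n_k}\sum_{i\in\mathcal C_k}p\Big((\Sigma_*^{(k)})^{-1/2}(\hat Z_i-\mu_*^{(k)})\Big)=\Phi p+O_P(\varepsilon).$$

b) With probability tending to one, $\Sigma_*^{(k)}\succeq c_1\Sigma_*^{(l)}\succ0$ for all $k,l$. On the same event, in the Mahalanobis metric of $\Sigma_*^{(1)}$, the means are at distance at least $c_1/\varepsilon$ from each other, and one of them is at distance at least $c_1/\varepsilon$ from the hyperplane $\{x:x_{d_0}=0\}$.

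c) If $\rho_n\to0$, then with probability tending to one some linear combination of the columns of $\hat X$ has sample skewness in $[c_1\varepsilon,\varepsilon/c_1]$ over $\mathcal C_1$.

For $\rho_n=1$ the error in a) has the same order as for an independent sample. Part c) shows that the larger error for $\rho_n\to0$ cannot be reduced. Related Edgeworth corrections for individual informative entries are given by Xie and Zhang (2024).

## 4 Simultaneous Model Selection

### 4.1 Simultaneous model selection framework

The mixture likelihood is unbounded, so a constraint is necessary. A fixed compact parameter space is unsuitable because the within-block covariances of $\hat Z$ tend to zero. We use the scale-free covariance constraint of Hathaway (1985), with a floor on the weights. Let $\Theta_c(d,K)$ consist of the parameters of Model 1 with
$$\omega_k\ge c,\qquad \Sigma^{(k)}\succeq c\,\Sigma^{(l)}\succ0\qquad\text{for all }k,l.\tag{2}$$
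Any compact set of parameters with positive weights and nonsingular covariances satisfies (2) for some $c>0$. Components may coincide, and the means are unbounded.

Let $\ell(\theta)=\sum_i\log f(\hat Z_i;\theta)$, and let $\hat\ell(d,K)$ be its supremum over $\Theta_c(d,K)$. The number of parameters,
$$\eta(d,K)=K-1+K\big(d+d(d+1)/2+\mathbf 1\{d<D\}\big),$$
is strictly increasing in each argument. Define
$$(\hat d,\hat K)=\arg\max_{d\le D,\;K\le K_{\max}}\big\{2\hat\ell(d,K)-\eta(d,K)\gamma_n\big\}.$$
BIC is the choice $\gamma_n=\log n$. Vertices are labeled by the maximum a posteriori rule, using any $\theta\in\Theta_c(\hat d,\hat K)$ with $\ell(\theta)\ge\hat\ell(\hat d,\hat K)-1$.

### 4.2 Consistency of model parameter estimates

**Theorem 2 (Consistency and its threshold).** Let $\hat Z$ be the extended ASE of the graph in Definition 1, with $\rho_n=n^{-o(1)}$. Fix $D\ge d_0$ and $K_{\max}\ge K_0$, and let $1\le\gamma_n=o(n)$. There is $c_0=c_0(B,\pi,K_{\max})>0$ such that the following hold for every fixed $c\in(0,c_0]$.

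a) If $\rho_n\gamma_n\to\infty$, then with probability tending to one $(\hat d,\hat K)=(d_0,K_0)$ and the estimated clusters are exactly $\mathcal C_1,\dots,\mathcal C_{K_0}$.

b) If $\rho_n\gamma_n\to0$ and $K_{\max}>K_0$, then $\mathbb P[\hat K>K_0]\to1$.

Taking $\rho_n=1$ and $\gamma_n=\log n$ gives the conclusion of Yang et al. for the graph itself. In that case any diverging penalty of order $o(n)$ suffices. The failure in b) is caused by skewness: an extra component can fit a skewness of size $\varepsilon$, and it gains order $n\varepsilon^2=1/\rho_n$ in log-likelihood by doing so. Theorem 1 a) ensures that no larger model gains more than this order.

## 5 Conclusion

For dense stochastic block models, treating the extended ASE as an independent Gaussian mixture sample leads to correct model selection. When the density tends to zero, the penalty must be at least of the order of its inverse. For example, $\gamma_n=\rho_n^{-1}\log n$ is consistent throughout the range considered here.

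We have not determined the behavior when $\rho_n\gamma_n$ tends to a positive constant. We also have not treated polynomially sparse graphs, growing $D$ or $K_{\max}$, or local maxima returned by the EM algorithm.

## 6 Appendix

We control cumulants of order at least three by comparison with a Gaussian matrix, and means and covariances by integration by parts. The comparison builds on the Green function method of Erdős et al. (2012) and its self-improving form in Knowles and Yin (2017). The use of a loop equation to avoid factors $n^\delta$ follows Bourgade et al. (2022), and the notion of a regular observable comes from work on eigenstate thermalization such as Erdős and Riabov (2024).

### 6.1 Notation and known results

We condition on the labels and assume $\hat\pi_k\to\pi_k$, which holds almost surely. A vector in $\mathbb C^{K_0}$ is identified with a block-constant vector in $\mathbb C^n$ and with the corresponding diagonal matrix. Products of vectors are entrywise. We write $e_i$ for coordinate vectors, $\mathbf 1_k$ for the indicator of $\mathcal C_k$, and $\langle f\rangle$, $\langle f\rangle_k$ for averages over $[n]$, $\mathcal C_k$. The norms are $\|f\|_p=\langle|f|^p\rangle^{1/p}$, the Euclidean or operator norm $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Positive constants $C,c'$ may change from line to line.

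An event has *overwhelming probability* if its complement has probability $O(n^{-M})$ for every $M$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\delta Y$ with overwhelming probability for each $\delta>0$, uniformly in all indices. The variables concerned have polynomially bounded moments, so such bounds pass to expectations. Note that $\varepsilon=n^{-1/2+o(1)}$.

Write
$$H=\varepsilon A=Q+\Delta+W,\qquad Q_{ij}=\varepsilon\rho B_{\tau_i\tau_j},\qquad W=H-\mathbb EH.$$
Here $\Delta$ is $0$ or $-\mathrm{diag}(Q)$, according to the convention for loops. We have $Q=V\Lambda V^T$, where $V$ has $d_0$ orthonormal block-constant columns and $\Lambda$ is diagonal with positive entries of order $1/\varepsilon$. Put $s_{kl}=B_{kl}(1-\rho B_{kl})$, and abbreviate $s_{\tau_i\tau_j}$ to $s_{ij}$. Then $|W_{ij}|\le\varepsilon$, and $\mathbb EW_{ij}^2=s_{ij}/n$ for $i\ne j$.

Let $W^0$ be an independent symmetric matrix with independent centered Gaussian entries of variance $(1+\delta_{ij})s_{ij}/n$. Set $W^t=\sqrt t\,W+\sqrt{1-t}\,W^0$. With overwhelming probability $\|W^t\|\le C$ (Bandeira and van Handel, 2016).

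For the moment allow any real block-constant $\Delta$ with $\|\Delta\|\le1$. Put $S_{kl}=s_{kl}(n_l+\delta_{kl})/n$. For $\operatorname{Im}z>0$, let $m(z)$ be the solution with negative imaginary parts of
$$1/m+Sm+\Delta=z.\tag{3}$$
Taking imaginary parts gives $|m_k|^2S_{kk}\le1$, so $m$ is bounded. The function $\langle m\rangle$ is the Cauchy transform of a probability density. Let $E_+=E_+(\Delta)$ be the right end of its support, and put
$$m_+=m(E_+),\qquad R(z)=(z-\Delta-W^t)^{-1},\qquad x_b=n^{2/3}\big(\lambda_b(\Delta+W^t)-E_+\big).$$
We use the following known facts, which are uniform in $\Delta$.

* **(F1)** The density vanishes like a square root at $E_+$, and $|m_k(z)-m_{+,k}|\le C|z-E_+|^{1/2}$ (Alt et al., 2020, Remark 2.5 and Proposition 3.1).
* **(F2)** At $t=0$, we have $u^T(R(z)-m(z))v\prec n^{-1/3}$ for $u,v\in\mathcal U=\{e_i\}\cup\{n_k^{-1/2}\mathbf 1_k\}$, whenever $E_+\le\operatorname{Re}z\le C$ and $n^{-2/3}\le\operatorname{Im}z\le1$ (Alt et al., 2020, Theorem 2.6; Erdős et al., 2020, Theorem 2.5).
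* **(F3)** At $t=0$, we have $x_1\le n^\delta$ with overwhelming probability for each $\delta>0$, and $x_b=O_P(1)$ for each fixed $b$ (Alt et al., 2020, Corollaries 2.7 and 2.9 and Theorem 2.11).
* **(F4)** $E_+\le\max_k(1/y+Sy+\Delta)_k$ for every positive vector $y$ (Lehner, 1999).

The entries of $m_+$ are positive and of order one. The matrix $L=m_+^{-2}-S$ is self-adjoint for the inner product $\langle xy\rangle$. For real $z>E_+$, differentiating (3) gives $(m^{-2}-S)(-m')=1$ with $-m'>0$. Hence $L\succeq0$. It is singular because $m'$ is unbounded near $E_+$ by (F1).

By Perron–Frobenius and compactness, the kernel of $L$ is spanned by a positive vector $q$ with $\langle q\rangle=1$ and entries of order one, and the other eigenvalues are bounded away from zero. Call a bounded deterministic $a\in\mathbb R^{K_0}$ *regular* if $\langle aq\rangle=0$, that is, if $a$ is in the range of $L$. Finally, put $z_0=E_++\mathrm in^{-2/3}$.

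### 6.2 Comparison with the Gaussian matrix

Let $\partial_{ij}$ be the derivative in the direction $I_{ij}=e_ie_j^T+e_je_i^T$. For a smooth function $X$ of the matrix and a large fixed integer $J$, define
$$\mathcal N_0(X)=n^{-3/2}\max_{k,l}\Big|\sum_{i\in\mathcal C_k,\,j\in\mathcal C_l,\,i\ne j}\partial_{ij}^3X\Big|,$$
$$\mathcal N_1(X)=\sum_{r=1}^Jn^{-r/2}\Big(\|(\partial^r_{ij}X)_{i\ne j}\|_{\ell^{p_r}}+\|(\partial^r_{ii}X)_i\|_{\ell^{p'_r}}\Big).$$
These $\ell^p$ norms are unnormalized, with $(p_r)=(8/3,8/5,8/5,1,1,\dots)$ and $(p'_r)=(2,1,1,\dots)$.

**Lemma 1.** a) Let $F=\phi((X_\iota)_\iota)$ be a smooth function of real statistics $X_\iota$, and let subscripts on $\phi$ denote partial derivatives. Then
$$\Big|\frac d{dt}\mathbb EF(W^t)\Big|\le C\rho^{-1/2}\sum_\iota\mathbb E\big[|\phi_\iota|\mathcal N_0(X_\iota)\big]+C\rho^{-J}\sum_{r=1}^J\sum_{\iota_1,\dots,\iota_r}\mathbb E\Big[|\phi_{\iota_1\dots\iota_r}|\prod_{s}\mathcal N_1(X_{\iota_s})\Big]+\mathrm{Rem}.$$
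Here $\mathrm{Rem}\le Cn^2\varepsilon^{J+1}\max_{i,j}\mathbb E\sup|\partial_{ij}^{J+1}F|$, with the supremum over changes of the $(i,j)$ entry by at most $2\varepsilon$.

b) Suppose a bounded number of vertices are marked. Suppose $|\partial^r_{ij}X|$ is at most $\Xi n^{-1/3}$, $\Xi b_r$ or $\Xi n^{r/3}$, according as none, one or both of $i,j$ are marked. Here $b_1=1$, $b_2=n^{1/3}$, and $b_r=n^{r/3-1/2}$ for $r\ge3$. Then $\mathcal N_1(X)\le Cn^{-1/24}\Xi$.

**Proof.** Apply the cumulant expansion (Khorunzhy et al., 1996) to each entry. Up to Rem, the derivative is a sum of terms $n^{-r/2}c_{ij}^{(r)}\mathbb E\partial_{ij}^rF$, with $3\le r\le J$ for $i\ne j$ and $2\le r\le J$ for $i=j$. The coefficients are $O(\rho^{1-r/2})$, and for $i\neq j$ they depend on $i,j$ only through their blocks.

Expand by the chain rule. The off-diagonal terms $\phi_\iota\partial_{ij}^3X_\iota$ give $\mathcal N_0$. Every other off-diagonal product $\prod_s\partial_{ij}^{r_s}X_{\iota_s}$ has $\sum_s1/p_{r_s}\ge1$, and every diagonal one has $\sum_s1/p'_{r_s}\ge1$. Hölder's inequality gives a).

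For b), the three classes contain $O(n^2)$, $O(n)$ and $O(1)$ pairs. Their contributions are at most $C\Xi$ times $n^{-1/12}$, $n^{-1/24}$ and $n^{-1/6}$. ∎

In each application below, $\partial_{ij}^rF\prec n^{C+r/3}$ with $C$ independent of $r$. This bound survives the change of one entry, because bounded resolvent entries stay bounded by the resolvent identity. So Rem is smaller than any given power of $n$ when $J$ is large. Taking $F=|X|^{2p}$ and using the inequalities of Young and Gronwall, we obtain, for deterministic $\Xi\ge1/n$ and any $\delta>0$,
$$\mathcal N_0(X)+\mathcal N_1(X)\prec\Xi\ \text{ for all }t\quad\Longrightarrow\quad\|X(W^t)\|_{L^{2p}}\le C\|X(W^0)\|_{L^{2p}}+n^\delta\Xi.\tag{4}$$

**Lemma 2.** Statements (F2) and (F3) hold uniformly for $t\in[0,1]$. Moreover, $n^{-2/3}\|R(z_0)\|_F$ is bounded in every $L^p$.

**Proof.** *Step 1: the local law.* Fix $z$ and $0<\delta<1/100$. Let $X_\iota$ run over the real and imaginary parts of $n^{1/3}u^T(R-m)v$, for $u,v\in\mathcal U$. Mark $i$ if $u$ or $v$ equals $e_i$.

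Suppose that all $|X_\iota|\le2n^\delta$. Then all the forms $u^TRv$ are bounded, and $u^TRe_i$ and $v^TRe_i$ are $O(n^{-1/3+\delta})$ for unmarked $i$. Since $\partial_{ij}^rR=r!(RI_{ij})^rR$, Lemma 1 b) applies with $\Xi=Cn^{2\delta}$. For unmarked $i\ne j$,
$$\partial_{ij}^3(u^TRv)=6m_im_j\big[(Ru)_i(Rv)_j+(Ru)_j(Rv)_i\big]+O(n^{-1+3\delta}).$$
Block sums of $Ru$ and $Rv$ are $O(\sqrt n)$, and pairs with a marked vertex contribute $O(n^{-1/6})$ to $\mathcal N_0$. Hence
$$\mathcal N_0(X_\iota)+\mathcal N_1(X_\iota)\le Cn^{-1/24+3\delta}.\tag{5}$$

Let $Y=\sum_\iota(n^{-\delta}X_\iota)^{2p}$ with $p\delta>3$. Take $F=\chi(Y)$, where $\chi$ is smooth, nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Derivatives of $F$ vanish unless $Y\le2$, and in that case (5) holds. There Young's inequality gives
$$\sum_{\iota_1,\dots,\iota_r}|\phi_{\iota_1\dots\iota_r}|\le C(F+n^{3-2p\delta}).$$
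In particular $|\partial^r_{ij}F|\le Cn^{r/3}$ everywhere. Lemma 1 yields $|\frac d{dt}\mathbb EF|\le C(\mathbb EF+n^{3-2p\delta})$. At $t=0$, (F2) gives $\mathbb EF\le n^{3-p\delta}$. So $\mathbb P[Y\ge1]\le Cn^{3-p\delta}$ for all $t$. As $p$ is arbitrary, (F2) holds for all $t$.

*Step 2: the top eigenvalues.* For $x\ge0$ and $y\ge1$, put
$$\Psi(x,y)=\sum_b\frac{y^2}{y^2+(x_b-x)^2}=-yn^{-2/3}\operatorname{Im}\operatorname{tr}R\big(E_++(x+\mathrm iy)n^{-2/3}\big).$$
By (F1) and Step 1, with overwhelming probability,
$$\Psi(0,y)\le Cy^{3/2}\qquad(y\ge n^\delta).\tag{6}$$
By (5) and the triangle inequality, $(\mathcal N_0+\mathcal N_1)(\Psi(x,y))\prec n^{-1/24}$ for fixed $y$ and $x\le Cn^{2/3}$.

At $t=0$ and for $x\ge n^\delta$, (F3) and (6) give $\Psi(x,1)\le C\Psi(0,x)/x^2\le Cn^{-\delta/2}$. By (4), $\Psi(x,1)<1/2$ with overwhelming probability for every $t$. A union bound over integers $x\le Cn^{2/3}$ proves the first part of (F3).

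For the second part, put
$$U(x,y)=\Psi(x,y)-\tfrac14\Psi(x,2y)=\sum_b\frac{3y^4}{(y^2+(x_b-x)^2)(4y^2+(x_b-x)^2)}.$$
Let $\Upsilon$ be the sum of $U(x,1)$ over integers $M\le x\le n^\delta$. By Lemma 1, expectations of fixed smooth functions of $\Upsilon$ or $U(0,y)$, with bounded derivatives, vary by $o(1)$ with $t$.

If $x_1\le M/2$, then $\Upsilon\le C\Psi(0,1)/M$. If $M\le x_1\le n^\delta$, then $\Upsilon\ge3/10$. Step 3 below shows that $\Psi(0,1)=O_P(1)$, so tightness of $x_1$ from above transfers from $t=0$.

Now fix $b$. By (F3) at $t=0$ and the comparison, $U(0,y)\ge b+1$ with probability close to one if $y$ is large. If fewer than $b$ of the points lie in $[-M,M]$, then $U(0,y)\le b+3y^4M^{-2}\Psi(0,1)$. Taking $M$ large proves tightness of $x_b$ from below.

*Step 3: moments.* We have $n^{-4/3}\|R(z_0)\|_F^2=\Psi(0,1)$, and by (4) it suffices to treat $t=0$. Let $\hat m_k$ be the average of $R_{ii}(z_0)$ over $\mathcal C_k$. Put $\zeta=n^{1/3}(\hat m-m_+)\prec1$ and $\vartheta=\langle\zeta\rangle$, so that $\Psi(0,1)\le|\vartheta|$. By (3),
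$$N:=n^{2/3}\big[(z_0-\Delta)\hat m-1-\hat mS\hat m\big]=\mathrm i\hat m+n^{1/3}m_+L\zeta-\zeta S\zeta.\tag{7}$$

Apply Gaussian integration by parts to $(z_0-\Delta)R-I=W^0R$. Since $\sum_{i,j}|\partial_{ij}\zeta_l|^2\le C\|R\|_F^2$, every polynomial $F$ in $\zeta,\bar\zeta$ satisfies
$$|\mathbb E[N_kF]|\le Cn^{-4/3}\,\mathbb E\sum_{i,j}\big(|R_{ij}|^2|F|+|R_{ij}||\partial_{ij}F|\big)+o(1)\le C\,\mathbb E\big[|\vartheta|(|F|+\|\nabla F\|)\big]+o(1).$$
The choice $F=\overline{(L\zeta)_k}$ gives $\mathbb E|(L\zeta)_k|^2\le n^{-1/3+o(1)}$. Thus $\zeta$ may be replaced by $\vartheta q$ in expectations of polynomials, with error $o(1)$.

Pair (7) with $q/m_+$, which removes the term containing $L$, and take $F=\vartheta^{p-2}\bar\vartheta^p$. This gives
$$\langle q^2(Sq)/m_+\rangle\,\mathbb E|\vartheta|^{2p}\le C\,\mathbb E(1+|\vartheta|)^{2p-1}.$$
Hence $\mathbb E|\vartheta|^{2p}\le C$. ∎

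From now on $\Delta$ is the one arising from $A$. Put $G=(z_0-Q-\Delta-W^t)^{-1}$ and $|G|=(G^*G)^{1/2}$.

**Lemma 3.** a) For all $t$, the variable $n^{-2/3}\|G\|_F$ is bounded in every $L^p$, and
$$(G-m_+)_{ij}\prec n^{-1/3},\qquad(G\mathbf 1_k)_i\prec n^{1/6},\qquad\|QG\|\prec n^{1/6}.$$

b) For $d_0<b\le D$, we have $\lambda_b(H)=E_++O_P(n^{-2/3})$.

c) Let $t=1$ and let $a$ be regular. With overwhelming probability $\||G|^{1/2}a|G|^{1/2}\|_F\le C\sqrt n$. Also
$$\||G|^{1/2}a|G|\|_F\prec n^{2/3},\qquad\||G|a|G|\|_F\prec n,\qquad\operatorname{tr}(a|G|^2)\prec n.$$

**Proof.** Write $R=R(z_0)$. Since $V^TRV=V^Tm_+V+o(1)$ and $\Lambda^{-1}\to0$, the matrix $\Gamma=(\Lambda^{-1}-V^TRV)^{-1}$ is bounded with overwhelming probability. Woodbury's identity gives
$$G=R+RV\Gamma V^TR,\qquad QG=V\Gamma V^TR.$$
Together with $\|G-R\|_F\le2\sqrt{d_0}\,n^{2/3}$ and Lemma 2, this proves a). Part b) follows from Lemma 2 by interlacing.

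For c), fix a small $\delta$ and consider dyadic $\kappa\in[n^{-2/3+\delta},1]$. For $\kappa<1$, let $P_\kappa$ be the spectral projection of $H$ on $[E_+-\kappa,E_++\kappa]$, and set $P_1=I$. By (6) and interlacing, $\operatorname{rank}P_\kappa\le Cn\kappa^{3/2}$. We claim that, with overwhelming probability,
$$\|P_\kappa aP_\kappa\|\le C\sqrt\kappa.\tag{8}$$

Solve $Lh=a$ with $h$ bounded. For small $|\alpha|$, applying (F4) with $y=m_++\alpha h$ gives $E_+(\Delta+\alpha a)\le E_++C\alpha^2$. By Lemma 2,
$$W+\Delta+\alpha a\preceq E_++C\alpha^2+\kappa.$$
Let $u$ be a unit vector in the range of $P_\kappa$, with $\kappa<1$. Then $\|Qu\|\le C$, and also $\|Qu\|=\|QG(z_0-H)u\|\prec n^{1/6}\kappa$. Hence $u^TQu\le C\varepsilon\|Qu\|^2\le\kappa$, so $u^T(W+\Delta)u\ge E_+-2\kappa$. Therefore $\alpha u^Tau\le C\alpha^2+3\kappa$. Taking $\alpha=\pm c'\sqrt\kappa$ proves (8).

It follows that $\|P_\kappa aP_{\kappa'}\|_F^2\le Cn\kappa^{3/2}\kappa'$ for $\kappa\le\kappa'$. On the range of $P_\kappa-P_{\kappa/2}$ we have $|G|\le2/\kappa$. On the innermost range, the bound $\|G\|\le n^{2/3}$ loses only a factor $n^\delta$ against this.

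The first squared norm in c) is thus at most $C\sum_{\kappa\le\kappa'}n\kappa^{1/2}\le Cn$, plus $o(n)$ from the innermost range. The other three quantities, with the norms squared, are at most $Cn^{4\delta}$ times
$$\sum_{\kappa\le\kappa'}n\kappa^{-1/2},\qquad\sum_{\kappa\le\kappa'}n\kappa^{-1/2}\kappa'^{-1},\qquad\sum_\kappa n.$$
Since $\delta$ is arbitrary, c) follows. ∎

### 6.3 Cumulants of order at least three

Let $g^1,\dots,g^r$ be independent standard Gaussian vectors in $\mathbb R^n$, independent of the matrices, with $r$ arbitrary but fixed. A *probe* is one of the vectors
$$w^s=n^{-1/6}Gg^s,\qquad\xi^l=W^t\mathbf 1_l,\qquad h^p=n^{1/3}(G-m_+)e_p,$$
or its complex conjugate. The $w^s$ will stand in for redundant eigenvectors, and the $\xi^l$ for informative ones. The $h^p$ arise on differentiating. By Lemma 3 a) and standard tail bounds, every probe $f$ satisfies
$$\|f\|_\infty\prec1,\qquad\langle f\rangle_k\prec n^{-1/2}.\tag{9}$$

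Let $\mathcal K_k(f_1,\dots,f_r)$ be the joint cumulant of $f_1(i),\dots,f_r(i)$ when $i$ is uniform on $\mathcal C_k$. It is multilinear. Its expression in terms of moments gives
$$|\mathcal K_k(e_i,f_2,\dots,f_r)|\le\frac Cn\prod_{s\ge2}\big(|f_s(i)|+\|f_s\|_r\big).\tag{10}$$

**Lemma 4.** For probes of types $w$ and $\xi$, every norm $\|f\|_p$ with $p<\infty$ has bounded moments of all orders. For $r\ge3$ such probes, $\mathbb E|\mathcal K_k(f_1,\dots,f_r)|^2\le C\varepsilon^2$.

**Proof.** Fix $r\ge3$, and let $X=\sqrt n\,\mathcal K_k(f_1,\dots,f_r)$ for arbitrary probes. Mark $p$ if $h^p$ or its conjugate is among them.

*Step 1: the Gaussian case.* Let $t=0$. By (9), deleting the marked vertices from $\mathcal C_k$ changes $X$ by $O_\prec(n^{-1/2})$. On the remaining coordinates, the joint law of the probes is invariant under orthogonal maps that fix the constant vector. Indeed, such maps preserve the law of $(W^0,g^1,\dots,g^r)$ and commute with $Q$, $\Delta$ and $m_+$.

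By polarization it suffices to consider one real linear combination $f$ of the real and imaginary parts of the probes. Given its sample mean and a positive sample variance, the standardized $f$ is distributed as a standardized i.i.d. normal sample. Its $r$th cumulant is therefore $O(n^{-1/2})$ in every $L^p$. Hence $X\prec1$ at $t=0$.

For types $w$ and $\xi$, the norm $\|f\|_2$ has bounded moments for all $t$, by Lemma 3 a) and the bound on $\|W^t\|$. For these types we thus also have $\mathbb E|X|^2\le C$ at $t=0$.

*Step 2: a self-improving bound.* Suppose that all statistics $X$ of order $r$ satisfy $X\prec\Xi$ for all $t$, where $\Xi\ge1$. This is true for $\Xi=\sqrt n$.

The vector $\partial_{ij}\xi^l$ is a bounded combination of $e_i$ and $e_j$, and higher derivatives vanish. A derivative of $w^s$ or $h^p$ of any order is a combination of
$$Ge_i=m_{+,i}e_i+n^{-1/3}h^i\qquad\text{and}\qquad Ge_j=m_{+,j}e_j+n^{-1/3}h^j.$$
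For unmarked $i,j$ the coefficients are at most $C(|f(i)|+|f(j)|)$, where $f$ is the probe being differentiated. In general they are $O_\prec(n^{1/3})$.

Expand $\partial_{ij}^\nu X$ by multilinearity. Terms containing $e_i$ or $e_j$ are bounded by (10). All other terms are multiples of statistics of the same kind as $X$. Thus
$$\partial_{ij}^\nu X\prec n^{-1/3}\Xi\ \text{ for unmarked }i,j,\qquad\partial_{ij}^\nu X\prec\Xi+n^{\nu/3-1/2}\ \text{ in general}.$$
Lemma 1 b) gives $\mathcal N_1(X)\prec n^{-1/24}\Xi$.

Pairs with a marked vertex contribute $O_\prec(1+n^{-1/2}\Xi)$ to $\mathcal N_0(X)$. For unmarked pairs there are three kinds of terms.

* Terms containing $e_i$ or $e_j$ are $O_\prec(n^{-1/2})$ and contribute $O_\prec(1)$.
* Other terms with at least two differentiated probes are $O_\prec(n^{-2/3}\Xi)$ and contribute $O_\prec(n^{-1/6}\Xi)$.
* In the remaining terms, one probe $f$ is differentiated three times. Up to conjugation and exchanging $i$ and $j$, it is replaced by $6n^{-1/3}\big[m_{+,i}m_{+,j}f(j)+O_\prec(n^{-1/3})\big]h^i$. Summing first over $j$ and using (9), the contribution is $O_\prec(n^{-1/6}\Xi)$.

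By (4) and Step 1, $X\prec1+n^{-1/24}\Xi$. After twelve iterations, $X\prec1$ for all $t$.

*Step 3: removing the factor $n^\delta$.* Now use only types $w$ and $\xi$, so that no vertex is marked. Express $\langle|f|^{2p}\rangle_k$ through cumulants of $f$ and $\bar f$. Those of order at most two are controlled by $\|f\|_2$, and the others are $O_\prec(n^{-1/2})$. This proves the first assertion.

Return to the first kind of term in Step 2. Those that also contain $h^i$ or $h^j$ are $O_\prec(n^{-5/6})$. By (10), the others are at most $Cn^{-1/2}\prod_s(1+|f_s(i)|+|f_s(j)|+\|f_s\|_r)$. Hölder's inequality gives
$$\mathcal N_0(X)\le C\prod_s(1+\|f_s\|_r)+O_\prec(n^{-1/6}),$$
so $\mathcal N_0(X)$ is bounded in $L^2$. Lemma 1 a) now yields
$$\Big|\frac d{dt}\mathbb E|X|^2\Big|\le C\rho^{-1/2}(\mathbb E|X|^2)^{1/2}+o(1).$$
With Step 1, this gives $\mathbb E|X|^2\le C/\rho$. ∎

### 6.4 Means and covariances

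From here on $t=1$. The next lemma rests on the Skorokhod isometry for Bernoulli variables (Privault, 2008).

**Lemma 5.** Let $X_{ij}$ be a polynomial of bounded degree, with bounded deterministic coefficients, in $G_{ij}$ and the $i$th and $j$th entries of probes of types $w$ and $\xi$. Put
$$\mathcal J=n^{-4}\sum_{i,j,i',j'}s_{ij}s_{i'j'}\,\partial_{i'j'}X_{ij}\,\overline{\partial_{ij}X_{i'j'}}.$$
Then
$$\frac1n\sum_{i,j}W_{ij}X_{ij}=\frac1{n^2}\sum_{i,j}s_{ij}\partial_{ij}X_{ij}+O_P\big(\varepsilon+|\mathbb E\mathcal J|^{1/2}\big).$$

**Proof.** The terms with $i=j$ contribute $O_P(\varepsilon)$ by Lemma 4. For $e=\{i,j\}$ with $i\ne j$, put $X_e=X_{ij}+X_{ji}$. The entry $W_e$ takes two values $\alpha>0>\alpha'$, with $\alpha-\alpha'=\varepsilon$. Let $\nabla_e$ be the divided difference between them, and put
$$Y_e=\big(\alpha X_e|_{W_e=\alpha}-\alpha'X_e|_{W_e=\alpha'}\big)/\varepsilon.$$
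This is a weighted average of the two values of $X_e$, and it does not depend on $W_e$. Checking both values gives
$$W_eX_e=n^{-1}s_e\nabla_eX_e+W_eY_e.$$
With overwhelming probability, $|\nabla_eX_e-\partial_eX_e|$ is at most $\varepsilon$ times a fixed polynomial in the absolute values of the $i$th and $j$th entries of the probes. By Lemma 4, replacing $\nabla_e$ by $\partial_e$ costs $O_P(\varepsilon)$.

Since $Y_e$ is affine in each other entry $W_{e'}$,
$$\mathbb E\Big|\frac1n\sum_eW_eY_e\Big|^2=n^{-3}\sum_es_e\mathbb E|Y_e|^2+n^{-4}\sum_{e\ne e'}s_es_{e'}\mathbb E\big[\nabla_{e'}Y_e\overline{\nabla_eY_{e'}}\big].$$
The first term is $O(1/n)$ by Lemma 4.

For disjoint $e,e'$, each of $\partial_{e'}X_e$, $\partial_e\partial_{e'}X_e$ and $\partial_{e'}^2X_e$ is $O_\prec(n^{-1/3})$, since every term contains an off-diagonal entry of $G$. This remains true when $W_e$ and $W_{e'}$ are changed by at most $\varepsilon$. Replacing $\nabla_{e'}Y_e$ by $\partial_{e'}X_e$, and likewise in the other factor, therefore costs $O_\prec(\varepsilon n^{-2/3})$ in total. Overlapping pairs cost $O_\prec(\varepsilon/n)$. Restoring the terms with $e=e'$, $i=j$ or $i'=j'$ costs $O_\prec(n^{-5/3})$. So the second term is $\mathbb E\mathcal J+o(1/n)$. ∎

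**Lemma 6.** Let $w=w^1$ and $w'=w^2$. For all $k,l$ and every regular $a$, the quantities $\langle w\rangle_k$, $\langle w\xi^l\rangle_k$ and $\langle aww'\rangle$ are $O_P(\varepsilon)$.

**Proof.** We apply Lemma 5 three times, using the identity
$$WG=(z_0-\Delta-Q)G-I.\tag{11}$$

*Step 1: the diagonal of $G$.* Take $X_{ij}=\mathbf 1_k(i)G_{ij}$. Then $|\mathcal J|\le Cn^{-4}\|G\|_F^4\prec n^{-4/3}$. Let $\hat m_k$ now denote the block averages of $G_{ii}$. Since $\partial_{ij}G_{ij}=G_{ii}G_{jj}+G_{ij}^2$ and $\|QG\|\prec n^{1/6}$, we obtain
$$(z_0-\Delta)\hat m-1-\hat mS\hat m=O_P(\varepsilon).$$
By the algebraic identity (7), $L(\hat m-m_+)=O_P(\varepsilon)$. Hence
$$\hat m=m_++\vartheta'q+O_P(\varepsilon)\quad\text{for a scalar }\vartheta'\prec n^{-1/3}.\tag{12}$$

*Step 2: means and cross moments.* Take $X_{ij}=\mathbf 1_k(i)\mathbf 1_l(j)w_i$. We have $\partial_{i'j'}w_i=G_{ii'}w_{j'}+G_{ij'}w_{i'}$. By (9) and Lemma 3 a), its sum over $j'\in\mathcal C_l$ is $O_\prec(\sqrt n|G_{ii'}|+n^{1/6})$. Thus $\mathcal J\prec n^{-5/3}$, and Lemma 5 gives
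$$\langle w\xi^l\rangle_k=\hat\pi_ls_{kl}m_{+,k}\langle w\rangle_l+O_P(\varepsilon).\tag{13}$$
Summing with weights $\hat\pi_k$ gives $\langle Ww\rangle_l=(Sm_+)_l\langle w\rangle_l+O_P(\varepsilon)$.

Let $\Pi$ be the projection on block-constant vectors. By (11) and (3), the entries of $(m_+^{-1}-Q)\Pi w$ are $O_P(\varepsilon)$. The inverse of $m_+^{-1}-Q$ is bounded, because each eigenvalue of $m_+^{1/2}Qm_+^{1/2}$ is zero or tends to infinity. So $\Pi w$ and $Qw=Q\Pi w$ have entries $O_P(\varepsilon)$. With (13), this proves the first two claims.

*Step 3: covariances.* Put $y_k=\langle ww'\rangle_k$. For regular $a$, Lemma 3 c) gives $\langle ay\rangle\prec n^{-4/3}\|GaG\|_F\prec n^{-1/3}$. Hence
$$y=\langle y\rangle q+O_\prec(n^{-1/3}),\qquad y=O_P(1).\tag{14}$$
Take $X_{ij}=(b_i+b_j)w_iw'_j$, with $b\in\mathbb R^{K_0}$ bounded and deterministic. Define
$$\beta(x,x')=\sum_{k,l}\hat\pi_k\hat\pi_ls_{kl}(b_k+b_l)x_kx'_l,$$
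and require $\beta(q,q)=0$. Every vector is a constant plus a regular vector. The requirement therefore says that $(s_{kl}(b_k+b_l))_{k,l}$ is a bounded sum of matrices $a\,a'^T$, each with $a$ or $a'$ regular.

We claim that $|\mathbb E\mathcal J|\le C/n$. In
$$\partial_{i'j'}(w_iw'_j)=(G_{ii'}w_{j'}+G_{ij'}w_{i'})w'_j+w_i(G_{ji'}w'_{j'}+G_{jj'}w'_{i'}),$$
each of the four indices occurs once in every term. Averaging over $g^1,g^2$ replaces $w_i\bar w_j$ and $w'_i\bar w'_j$ by $T_{ij}$, where $T=n^{-1/3}|G|^2$. So $n^4\mathcal J$ averages to a bounded number of products of traces. Each is described by a graph on four vertices of degree two, with edges $G,\bar G,T,T$. Every vertex carries a diagonal weight, and at least two of the weights are regular.

A loop equals $\operatorname{tr}(aT)$. A longer cycle is at most the product over its vertices of $\||M|^{1/2}a|M'|^{1/2}\|_F$, where $M,M'$ are the incident edges. Lemma 3 bounds these factors as follows, in the sense of $\prec$.

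| Incident edges | Any weight | Regular weight |
|---|---|---|
| $G,\bar G$ | $n^{2/3}$ | $n^{1/2}$ |
| $T$ and one of $G,\bar G$ | $n^{5/6}$ | $n^{1/2}$ |
| $T,T$, or a loop | $n$ | $n^{2/3}$ |

The product of the four general bounds is always $n^{10/3}$. If a regular vertex meets $T$, the term is thus $O_\prec(n^{10/3-1/3-1/6})=o(n^3)$. Otherwise the two regular vertices are joined by both $G$ and $\bar G$. The first bound of Lemma 3 c), which has no factor $n^\delta$, then bounds the term by $Cn(\operatorname{tr}T)^2$. Its expectation is $O(n^3)$ by Lemma 3 a). This proves the claim.

By (11) and Step 2, the left side in Lemma 5 equals $2\langle b(E_+-\Delta)y\rangle+O_P(\varepsilon)$. Here the terms such as $n^{-1/6}\langle bwg^2\rangle$ are $O_\prec(n^{-2/3})$ by independence. The main term on the right equals $2\beta(\hat m,y)$ plus terms
$$n^{-2}w^TaGa'w'\prec n^{-7/3}\|GaGa'G\|_F\prec n^{-2/3},$$
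where we used that $a$ or $a'$ is regular. By (12), (14) and $\beta(q,q)=0$, we have $\beta(\hat m,y)=\beta(m_+,y)+O_P(\varepsilon)$. Using (3), we conclude that
$$\langle b\,m_+Ly\rangle=O_P(\varepsilon).$$

This holds for $b$ in the hyperplane $\beta(q,q)=0$. For $b=q/m_+$ the left side is zero, and this positive vector is at distance at least $c'$ from the hyperplane. Hence $Ly=O_P(\varepsilon)$, which proves the last claim. ∎

### 6.5 Proof of Theorem 1

*Redundant part.* Given $A$, the quantities in Lemma 6 are multilinear forms in independent Gaussian vectors. So are the cumulants in Lemma 4 whose arguments are distinct $w^s$ and arbitrary $\xi^l$. By the Paley–Zygmund inequality, such a form exceeds in modulus half the Euclidean norm of its coefficient array with probability at least $c'$. All these arrays therefore have norm $O_P(\varepsilon)$.

Consequently, the bounds remain valid when the $g^s$ are replaced by any vectors of Euclidean norm $O_P(1)$, even vectors that depend on $A$. For $d_0<b\le D$, take
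$$g^s=n^{2/3}(z_0-\lambda_b(H))u_b.$$
Its norm is $O_P(1)$ by Lemma 3 b), and it turns $w^s$ into $v^b=\sqrt n\,u_b$. With the regular vector $a=\mathbf 1_k/\hat\pi_k-q_k$, we obtain
$$\langle v^b\rangle_k=O_P(\varepsilon),\qquad\langle v^b\xi^l\rangle_k=O_P(\varepsilon),\qquad\langle v^bv^{b'}\rangle_k=q_k\delta_{bb'}+O_P(\varepsilon).\tag{15}$$
In addition, every joint cumulant of order at least three of the $v^b$ and $\xi^l$ is $O_P(\varepsilon)$.

Column $b$ of $\hat Z$ equals $(E_+/(n\varepsilon))^{1/2}(1+O_P(n^{-2/3}))v^b$. We accordingly set $\sigma_k^2=E_+q_k/(n\varepsilon)$.

*Informative part.* Let $\hat U,\hat\Lambda$ contain the top $d_0$ eigenpairs of $H$. These eigenvalues have order $1/\varepsilon$. With $M=\Lambda V^T\hat U\hat\Lambda^{-1}$, the eigenvector equation reads
$$\hat U=VM+(W+\Delta)\hat U\hat\Lambda^{-1}.$$
Hence $M^TM=I+O(\varepsilon)$ with overwhelming probability. The matrix $\tilde X=\sqrt n\,\hat U\hat\Lambda M^{-1}$ is an invertible linear transform of $\hat X$. Iterating the equation, and using $\|\Delta\|\le\varepsilon$, gives
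$$\tilde X=\sqrt n\,(VM\hat\Lambda M^{-1}+\Delta V)+\sqrt n\,WV+\sqrt n\,W^2VM\hat\Lambda^{-1}M^{-1}+\mathcal E,\tag{16}$$
where the columns of $\mathcal E$ have $\|\cdot\|_2$ norm $O(\varepsilon^2)$.

The first term is block-constant. The columns of the second are bounded combinations of the $\xi^l$. Each column $f$ of the last two terms has $\|f\|_2\le C\varepsilon$, and hence $\|f\|_\infty\le n^{o(1)}$. In a within-block joint moment, the terms with one factor $f$ are $O_P(\varepsilon)$ by Cauchy–Schwarz. Those with several such factors are $O_P(\varepsilon^{3/2}n^{o(1)})$ by Hölder's inequality.

Let $\nu_l$ be the row of $\sqrt n\,V$ on block $l$, so that $\sum_l\hat\pi_l\nu_l\nu_l^T=I$. Each entry of $W$ affects at most two rows of $WV$. By the Efron–Stein inequality, the block moments of $\sqrt n\,WV$ have variance $O(1/n)$. The sample covariance of $\tilde X$ on $\mathcal C_k$ is therefore
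$$\sum_l\hat\pi_ls_{kl}\nu_l\nu_l^T+o_P(1),$$
whose eigenvalues are bounded above and away from zero.

Combining this with (15) and the cumulant bounds, the standardized rows have mean $O_P(\varepsilon)$, covariance $I+O_P(\varepsilon)$, and higher cumulants $O_P(\varepsilon)$. This proves a) and the covariance bound in b).

Each column of $B$, viewed as a block-constant vector, equals $\sqrt n\,Vx$ with $\|x\|\le1$. Since $B$ has distinct rows, the $\nu_k$ are at distance at least $c'$ from each other. By (16), the block means of $\tilde X$ are at distance at least $c'/\varepsilon$. Finally, $\tilde XMe_{d_0}=\sqrt n\,\lambda_{d_0}(H)u_{d_0}$ has $\|\cdot\|_2$ norm of order $1/\varepsilon$ and bounded within-block variances. One of its block means is therefore at least $c'/\varepsilon$ in absolute value. This completes b).

*Skewness.* Let $\rho\to0$. Choose $x$ so that $\psi=\sqrt n\,Vx$ has entries $\psi_j=B_{1\tau_j}$, and put $\xi=W\psi$. By (16), the third cumulant of $\tilde Xx$ on $\mathcal C_1$ is
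$$\mathcal K_1(\xi,\xi,\xi)+3\varepsilon\sum_l\alpha_l\,\mathcal K_1(\xi,\xi,W\xi^l)+o_P(\varepsilon),$$
with bounded random $\alpha_l$. For $i\in\mathcal C_1$, we have $\mathbb E\xi_i=0$ and $\mathbb E(\xi_i)^3=\varepsilon(\sum_l\pi_lB_{1l}^4+o(1))$. The Efron–Stein bound and $n^{-1/2}=o(\varepsilon)$ give
$$\mathcal K_1(\xi,\xi,\xi)=\varepsilon\Big(\sum_l\pi_lB_{1l}^4+o_P(1)\Big).$$

Put $f_i=(\xi_i)^2-\mathbb E(\xi_i)^2$. Then $\mathcal K_1(\xi,\xi,W\xi^l)=\langle f\,W\xi^l\rangle_1+o_P(1)$. Apply Lemma 5 to $X_{ij}=\mathbf 1_1(i)f_i\xi^l_j$. Only overlapping pairs contribute to $\mathcal J$, so $\mathcal J\prec1/n$. Moreover,
$$\partial_{ij}X_{ij}=\mathbf 1_1(i)\big[2\xi_i\psi_j\xi_j^l+f_i\mathbf 1_l(i)\big]\qquad(i\ne j).$$
Its weighted average is $o_P(1)$, because $\langle\xi\rangle_1$ and $\langle f\rangle_1$ are. Thus $\mathcal K_1(\xi,\xi,W\xi^l)=o_P(1)$. The sample variance of $\tilde Xx$ has order one, and c) follows. ∎

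### 6.6 Proof of Theorem 2

We first show that moment bounds alone control the likelihood of an overfitted mixture. For related expansions with independent data, see Kasahara and Shimotsu (2019).

**Lemma 7.** Let $\mathcal M$ consist of the mixtures of at most $K_{\max}$ normal densities on $\mathbb R^D$ with weights at least $c$, covariance eigenvalues in $[1/C,C]$, and arbitrary means. Let $P_n$ be probability measures such that $P_np=\Phi p+O(\varepsilon_n)$ for every polynomial $p$, where $\varepsilon_n\to0$. Then
$$\sup_{f\in\mathcal M}P_n\log(f/\varphi)\le O(\varepsilon_n^2).$$

**Proof.** It suffices to treat sequences $f_n$ with $P_n\log(f_n/\varphi)\ge0$. Passing to a subsequence, assume that the number of components is fixed, that weights and covariances converge, and that each mean converges or tends to infinity. Then $f_n$ converges locally uniformly to a subprobability mixture $f_\infty$.

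The functions $\log f_n$ are bounded above, and $P_n$ converges to $\Phi$ weakly and in second moment. Hence $\Phi\log(f_\infty/\varphi)\ge0$, and Jensen's inequality forces $f_\infty=\varphi$. Distinct normal densities are linearly independent, and all weights are at least $c$. So the component parameters satisfy
$$\delta:=\max_j\big(\|\mu^{(j)}\|+\|\Sigma^{(j)}-I\|_F\big)\to0.$$

Put $\lambda=\log(f_n/\varphi)$ and $h=(\Phi\lambda^2)^{1/2}$. The differences between the moments of $f_n$ and $\varphi$ are polynomials in the parameters, and they all vanish exactly when $\delta=0$. By Hilbert's basis theorem, finitely many of them have the same zero set. The Łojasiewicz inequality on the compact set $\{\delta\le1/2\}$ (Bochnak et al., 1998, Corollary 2.6.7) shows that one of these differences is at least $c'\delta^N$ in absolute value, for a fixed integer $N$. By Cauchy–Schwarz, each is at most a constant times the Hellinger distance, whose square is at most $-\Phi\lambda\le h$. Thus $h\ge c'\delta^{2N}$.

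Move each component linearly in its parameters from $(0,I)$ to $(\mu^{(j)},\Sigma^{(j)})$. Along this path, the $r$th derivative of the log mixture density at $x$ is a polynomial in the posterior weights and the derivatives of the component log densities. It is therefore at most $C\delta^r(1+\|x\|)^{2r}$. Taylor's formula gives $h\le C\delta$ and
$$\lambda(x)=p_n(x)+O\big(\delta^{4N+1}(1+\|x\|)^{8N+2}\big),$$
where $p_n$ is a polynomial of bounded degree and $\delta^{4N+1}=o(h^2)$.

All norms on polynomials of bounded degree are equivalent. Hence $(P_n-\Phi)\lambda\le C\varepsilon_nh+o(h^2)$ and $\Phi|\lambda|^3\le Ch^3$. Also
$$-\Phi\lambda=\Phi(e^\lambda-1-\lambda)\ge h^2/2-Ch^3.$$
Therefore $P_n\lambda\le C\varepsilon_nh-h^2/4\le C\varepsilon_n^2$. ∎

**Proof of Theorem 2.** Take $c_0=\min(c_1/2,\ \min_k\pi_k/4,\ 1/K_{\max})$. There are countably many monomials. We can therefore choose a constant for each so that, for large $n$, all the conclusions of Theorem 1 hold together with probability as close to one as we wish. We argue deterministically on this event.

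Likelihood differences and the constraints (2) are affine invariant, so we use coordinates in which $\Sigma_*^{(1)}=I$. Let $\varphi_k=\varphi(\cdot;\mu_*^{(k)},\Sigma_*^{(k)})$ and
$$\ell_*=\sum_k\sum_{i\in\mathcal C_k}\log\big(\hat\pi_k\varphi_k(\hat Z_i)\big).$$
The mixture $\sum_k\hat\pi_k\varphi_k$ satisfies (2), so $\hat\ell(d_0,K_0)\ge\ell_*\ge-Cn$. Call $\theta\in\Theta_c(d,K)$ *competitive* if $\ell(\theta)\ge\ell_*-n$.

*Step 1: underfitted models.* Let $\theta$ be competitive, and let $(t_r,o_r)_{r\le D}$ be the eigenpairs of its first covariance matrix. By (2),
$$\log f(x;\theta)\le C-\frac12\sum_r\log t_r-\frac c2\min_j\sum_r\frac{(o_r^T(x-\mu^{(j)}))^2}{t_r}.\tag{17}$$
The centered rows of block 1 converge weakly to $\Phi$, and the convergence is uniform over slabs. So any $K_{\max}$ slabs of width $1/(2K_{\max})$ contain at most half of these rows. Bounding the minimum of the sum below by the sum of the minima gives
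$$-C\le\ell(\theta)/n\le C-\sum_r\Big(\frac12\log t_r+\frac{c'}{t_r}\Big).$$
Thus all covariance eigenvalues of $\theta$ lie in a fixed interval $[1/C,C]$.

Now (17) gives $\sum_i\min_j\|\hat Z_i-\mu^{(j)}\|^2\le Cn$. Hence each $\mu_*^{(k)}$ is within distance $C$ of a component mean. By Theorem 1 b), this requires $K\ge K_0$. It also requires $d\ge d_0$, since otherwise all component means lie in the hyperplane of Theorem 1 b). As $\gamma_n=o(n)$, no model with $K<K_0$ or $d<d_0$ is selected.

*Step 2: overfitted models.* For a competitive $\theta$, assign each component to the nearest $\mu_*^{(k)}$. Let $\omega'_k$ be the total weight assigned to $k$, and let $f_k$ be the normalized mixture of those components.

The fourth-moment bound gives $\|\hat Z_i-\mu_*^{(k)}\|\le Cn^{1/4}$ for $i\in\mathcal C_k$. At such a row, one component assigned to $k$ has density at least $e^{-C\sqrt n}$. Every component assigned elsewhere has density at most $e^{-c'n\rho}$. Consequently,
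$$\ell(\theta)=\sum_k\sum_{i\in\mathcal C_k}\log\big(\omega'_kf_k(\hat Z_i)\big)+o(1)\le\sum_k\sum_{i\in\mathcal C_k}\log\big(\hat\pi_kf_k(\hat Z_i)\big)+o(1).\tag{18}$$
Apply Lemma 7 to the standardized rows of each block. For all $(d,K)$, we obtain
$$\hat\ell(d,K)\le\ell_*+Cn\varepsilon^2\le\hat\ell(d_0,K_0)+C/\rho.$$

Every other model with $d\ge d_0$ and $K\ge K_0$ pays an additional penalty of at least $\gamma_n$. If $\rho\gamma_n\to\infty$, then $(d_0,K_0)$ is selected. The fitted mixture has exactly one component for each block, and the density bounds above show that every vertex is labeled correctly. This proves a).

*Step 3: overestimation.* Let $\rho\gamma_n\to0$, so that $\rho\to0$. Fix $d\ge d_0$. Let $\varphi_k^d$ be the normal density of the form (1) that maximizes the likelihood of block $k$. It uses the sample mean and covariance of the first $d$ coordinates, and the pooled mean square of the others. By Theorem 1 a), its covariance lies between $(1-o(1))\Sigma_*^{(k)}$ and $(1+o(1))\Sigma_*^{(k)}$.

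Define $\ell_d$ as $\ell_*$ with $\varphi_k^d$ in place of $\varphi_k$. When $K=K_0$, each $f_k$ in (18) is a single normal density. Hence $\hat\ell(d,K_0)\le\ell_d+o(1)$.

Let $y$ be the linear combination in Theorem 1 c), standardized on block 1. It is standard normal under $\varphi_1^d$. Write its sample skewness as $2\delta^3$, so that $\delta^3$ has order $\varepsilon$. Define $\lambda$ on the real line by
$$e^{\lambda(y)}\varphi(y)=\tfrac13\varphi(y;2\delta,1-2\delta^2)+\tfrac23\varphi(y;-\delta,1-2\delta^2).$$
Then $e^{\lambda(y)}\varphi_1^d$ is a mixture of two normal densities of the form (1). Substituting it for $\varphi_1^d$ gives a parameter in $\Theta_c(d,K_0+1)$.

The univariate mixture has mean $0$, variance $1$ and third moment $2\delta^3$. Taylor expansion, with the remainder bounded as in Lemma 7, gives fixed polynomials $p_r$ such that
$$\lambda(y)=\frac{\delta^3}3(y^3-3y)+\sum_{r=4}^6\delta^rp_r(y)+O\big(\delta^7(1+|y|)^C\big).$$
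Since $\Phi e^\lambda=1$, we have $\Phi\lambda=-\frac12\Phi\lambda^2+o(\delta^6)=-\delta^6/3+o(\delta^6)$. By Theorem 1 a),
$$\langle\lambda(y)\rangle_1=\Phi\lambda+\frac23\delta^6+O(\delta^4\varepsilon+\delta^7)=\frac{\delta^6}3+o(\delta^6).$$
Therefore
$$\hat\ell(d,K_0+1)-\hat\ell(d,K_0)\ge c'n\varepsilon^2=c'/\rho,$$
while the additional penalty is $O(\gamma_n)=o(1/\rho)$. So no model with $K=K_0$ and $d\ge d_0$ is selected. Together with Step 1, this proves b). ∎
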